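# Optimal simultaneous tomography of quantum states and readout noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous tomography recovers an unknown $n$-qubit state and an unknown readout matrix, up to one gauge parameter. Let $d=2^n$, let $\mu$ be the largest magnitude of a normalized Pauli coefficient of the state, and let $\chi$ be the $\chi^2$-information of the readout matrix. We learn all Pauli coefficients up to gauge, with error $\epsilon$, from
$$\tilde O\!\left(\frac{d}{\chi\mu^2}\Big(\frac1{\epsilon^2}+\frac{\sqrt d}{\epsilon}\Big)\right)$$
shots. The first term is necessary for every detector. The second is the price of not knowing the detector. It is necessary in the worst case when $\chi\mu^2\le 1/(256d)$, even for adaptive protocols. In the parameters of Jayakumar et al., we reduce the factor $8^n$ to the optimal $4^n$, and $\epsilon^{-4}$ to $\epsilon^{-2}$. We also show that exactly $2d+1$ unitary settings are needed to identify a generic state and detector.

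## 1 Introduction

Characterizing a quantum device involves a circularity. State tomography needs a calibrated detector, and calibrating a detector needs known states. Trusted unitary gates offer a way out, because one unknown state can then be rotated into a whole family of probes.

Keith et al. [2] used trusted gates together with a known reference state, and Stephens et al. [3] treated a single qubit without one. Jayakumar et al. [1] treated arbitrary states and arbitrary stochastic readout noise. They proved that a one-parameter gauge is the only ambiguity, and gave an algorithm whose sample complexity carries a factor $8^n$. By analogy with trace-distance tomography [10], they did not expect this factor to improve much. Xiao et al. [4] later allowed general trusted processes and obtained mean squared error $O(1/N)$ from $N$ shots.

A different approach twirls the readout noise into scalar attenuation factors [5–7]. It is efficient for nearly ideal detectors, but the factors can vanish for a detector that is perfectly informative. For trusted measurements, the cost of estimating Pauli observables was studied in [9], and measurement-dependent lower bounds were proved in [8]. To our knowledge, the additional cost of an uncalibrated detector has not been determined.

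This work makes three contributions. First, we strengthen the identifiability theorem of [1] by finding how many unitaries it requires. Next, we improve the sample complexity theorem of [1] with an algorithm that learns from the unknown state how to weight the detector's outcomes. Finally, we prove lower bounds for adaptive protocols, which show when self-calibration is free and when it is not.

- Sec. 2 fixes the setting and states the identifiability theorem.
- Sec. 3 gives the algorithm, its sample complexity and the lower bounds.
- Sec. 4 discusses what remains open.

The proofs are in the appendices.

## 2 Problem statement, setting, and notation

### 2.1 The problem of simultaneous tomography

Let $n\ge2$ and $d=2^n$, and label the computational basis by $\mathbb F_2^n$. A *shot* prepares $\rho$, applies a chosen unitary $U$ without error, and measures in this basis. The result $j$ is reported as $k$ with probability $A_{kj}$. Define
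$$\bar\rho=\rho-\frac Id,\qquad q_k=\frac1d\sum_jA_{kj},\qquad B_{kj}=A_{kj}-q_k .$$
The outcome distribution is
$$\tilde y_k(U)=q_k+\sum_jB_{kj}\langle j|U\bar\rho U^\dagger|j\rangle .\tag{1}$$
It is unchanged by the gauge transformation $(\bar\rho,B)\mapsto(\bar\rho/\alpha,\alpha B)$ with $\alpha\neq0$. As in [1], we assume throughout that $\bar\rho\ne0$ and $B\neq0$.

Let $\mathcal P$ be the set of the $d^2-1$ non-identity Pauli strings. For $P\in\mathcal P$ write
$$\hat P=P/\sqrt d,\qquad t_P=\mathrm{Tr}(\rho P),\qquad s_P=t_P/\sqrt d.$$
The set $\mathcal P$ splits into $d+1$ *classes* $\mathcal P_0,\dots,\mathcal P_d$ of $d-1$ commuting strings, each a stabilizer group up to signs and the identity [14]. We take $\mathcal P_0=\{Z^v:v\ne0\}$. Fix Clifford unitaries $G_0=I,G_1,\dots,G_d$ with
$$G_cPG_c^\dagger=\eta_PZ^{v_P},\qquad \eta_P=\pm1,\qquad P\in\mathcal P_c .$$
Within each class, $v_P$ runs once through the nonzero vectors.

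### 2.2 Identifiability

A list of unitaries *identifies* $(\rho,A)$ if every pair with the same outcome distributions on that list is gauge equivalent to $(\rho,A)$. Theorem 1 of [1] shows that the whole unitary group does so. The tomographically complete sets used there must span $(d-1)(d^2-1)$ independent superoperators, so they contain $\Omega(d^3)$ unitaries.

**Theorem 1 (Number of settings).**

1. *An explicit list of $2d+1$ Clifford unitaries identifies every pair for which $A$ is invertible and $t_P\neq0$ on $\mathcal P_0$.*
2. *Any list of at most $2d$ unitaries fails to identify almost every pair.*
3. *Almost every list of $4d^2-7$ unitaries identifies all pairs simultaneously. This remains true when the basis measurement is replaced by any linearly independent POVM. For the basis measurement, no list shorter than $d^2-1$ identifies all pairs.*

The condition on $\rho$ in part 1 holds almost surely if all settings are preceded by a common Haar-random unitary. The proof is in Appendix A. Part 3 uses the dimension count familiar from bilinear inverse problems [13].

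## 3 Simultaneous tomography: conditions and algorithm

### 3.1 Conditions and figures of merit

Ref. [1] measures the strength of the state and the detector by
$$\mu=\|\rho\|_{\rm mix}=\max_P|s_P|\le d^{-1/2},\qquad u=\|A\|_{\rm uni}=\max_{k,j}|B_{kj}| .$$
We also use the $\chi^2$-information of $A$ under a uniform input,
$$\chi=\frac1d\sum_{k,j}\frac{B_{kj}^2}{q_k},\qquad \frac{u^2}{d}\le\chi\le d-1 .$$
Outcomes with $q_k=0$ never occur and are omitted from such sums. The product $\chi\mu^2$ is gauge invariant. The only prior information needed to estimate the state is a number $\lambda$ with
$$0<\lambda\le\chi\mu^2 .\tag{2}$$

**Definition 1.** An *$\epsilon$-estimate of the state up to gauge* consists of a string $R$ with $|s_R|\ge\mu/2$ and numbers $\hat r_P$ with $|\hat r_P-s_P/s_R|\le\epsilon$ for all $P\in\mathcal P$.

The noise matrix in the gauge fixed by $R$ is $A'(s_R)_{kj}=q_k+s_RB_{kj}$. Throughout, $\epsilon\le1/3$, the failure probability is $\delta\le 1/4$, and $\ell=n+\log(1/\delta)$. Constants $C$ are universal and may change from line to line.

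### 3.2 Simultaneous tomography algorithm

Let $\pi$ be a permutation of $\mathbb F_2^n$. A *$\pi$-shot in class $c$* draws $x\in\mathbb F_2^n$ uniformly, applies $G_c$, applies the relabelling $|\pi(j)+x\rangle\mapsto|j\rangle$, and records the outcome $k$. To each $P\in\mathcal P_c$ it attaches a sign and a balanced sign pattern,
$$\sigma=\eta_P(-1)^{v_P\cdot x},\qquad \xi(j)=(-1)^{v_P\cdot\pi(j)} .$$
Averaging over $x$ with $\sigma$ fixed removes the other strings of the class from (1). Therefore
$$\Pr(k\mid\sigma,\pi)=q_k+\sigma t_P\,a_k(\xi),\qquad a_k(\xi)=\frac1d\sum_jB_{kj}\xi(j).\tag{3}$$
Since $\xi$ is balanced, $|a_k(\xi)|\le q_k$. One shot thus serves all $d-1$ strings of its class.

A *linear shot* uses a fresh, uniformly random invertible linear map $\pi$. Its circuit is Clifford, and its pattern is $\xi_v(j)=(-1)^{v\cdot j}$ with $v$ uniform among the nonzero vectors.

The best weight for outcome $k$ would be $a_k(\xi)/q_k$, which is unknown. We replace it by coincidences with an independent sample. Given two lists of signed labels and a weight function $W$, set
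$$Y=\frac1{m_1m_2}\sum_{i\le m_1}\sum_{i'\le m_2}\sigma_i\sigma'_{i'}\,W(\omega_i)\,\mathbf 1[\omega_i=\omega'_{i'}].\tag{4}$$
This is a signed version of the collision statistics of distribution testing [11].

**Step 0: Weights.** Take $\lceil Cd\ell/\lambda\rceil$ linear shots, whose outcomes have distribution $q$. From the frequencies $\hat q_k$, form $w_k=1/(\hat q_k+\theta)$ with $\theta=\lambda/(2d)$.

**Step 1: Finding a large coefficient.** A *block* draws $\pi=L_2\circ T_f\circ L_1$ from three independent pieces:

- $L_1$ is a uniform invertible affine map.
- $L_2$ is a uniform invertible linear map.
- $T_f(i_1,i')=(i_1+f(i'),i')$, where $f$ is a uniform polynomial of degree at most two in $n-1$ bits.

It then takes two lists of $m=\lceil\sqrt d/\lambda\rceil$ $\pi$-shots in each class. For each $P$, compute (4) with labels $k$ and weights $w_k$. Multiply the result by $\mathbf 1[(L_2^Tv_P)_1=1]/p$, where $p=d/(2d-2)$ is the probability of this event. Combine $C\ell$ blocks by median of means, and let $R$ maximize the result.

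**Step 2: Finding the noise matrix up to gauge.** Take linear shots in the class of $R$. Estimate $A'(s_R)_{kj}$ by median of means of
$$\Big(1+\tfrac{d-1}{\sqrt d}\,\sigma\xi(j)\Big)\mathbf 1[\text{outcome}=k].$$

**Step 3: Finding the state up to gauge.** Put $M=\lceil C\lambda^{-1}(\epsilon^{-2}+\sqrt d/\epsilon)\rceil$. Take $dM$ linear shots in the class of $R$, and separately $M$ linear shots in every class. For each $P$, compute (4) between the first list, read for $R$, and the list of the class of $P$, read for $P$. Use labels $(v,k)$ and weights $(d-1)w_k$. Let $\hat Y_P$ be the median over $C\ell$ repetitions, and output $\hat r_P=\hat Y_P/\hat Y_R$.

### 3.3 Sample complexity

**Theorem 2 (Complexity in the computational basis).** *Under (2), with probability at least $1-\delta$, the algorithm returns an $\epsilon$-estimate of the state up to gauge using*
$$O\!\left(\frac{d\,\ell}{\lambda}\Big(\frac1{\epsilon^2}+\frac{\sqrt d}{\epsilon}\Big)\right)\tag{5}$$
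*shots. If all $q_k\le q_*$ and $\zeta\le1$, a further $O(d\,q_*\ell/\zeta^2)$ shots give every entry of $A'(s_R)$ within $\zeta$. Each circuit consists of Clifford gates and $O(n^2)$ Toffoli gates. For $\epsilon\le d^{-1/2}$, Clifford gates suffice.*

The lower bounds apply to all protocols with a fixed budget of shots. Each unitary may be arbitrary and may depend on all earlier outcomes.

**Theorem 3 (Lower bounds).**

1. *Fix any $A$ and any $\mu\le1/(4\sqrt d)$. A protocol that returns an $\epsilon$-estimate with probability $1-\delta$, for all states with $\|\rho\|_{\rm mix}=\mu$, needs*
$$\Omega\!\left(\frac{d\log(1/\delta)}{\chi\mu^2\epsilon^2}\right)$$
*shots, even if it knows $A$.*
2. *Let $\lambda\le1/(256d)$. A protocol that returns an $\epsilon$-estimate with probability $3/4$, for all pairs satisfying (2), needs*
$$\Omega\!\left(\frac{d^{3/2}}{\sqrt n\,\lambda\,\epsilon}\right)$$
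*shots.*

The guarantees of [1] for state coefficients assume $\epsilon\le\mu/2$, which implies $\epsilon\le d^{-1/2}$. In this range the first term of (5) dominates. For $\delta\le2^{-n}$, $\mu\le1/(4\sqrt d)$ and $\lambda=\chi\mu^2$, Theorems 2 and 3 then match up to a constant **for every detector**. Knowing the detector would not help.

For coarser accuracy it does help. With $A$ known, the first term of (5) suffices (Appendix B). With $A$ unknown and $\lambda\le1/(256d)$, the minimax cost at constant $\delta$ equals (5) up to a factor $O(n^{3/2})$. A similar square-root term appears in singular-subspace estimation for unbalanced matrices [12].

We now compare with [1] in its own parameters. For a threshold $\beta<\mu/2$, a *support set* is a set $\mathcal C$ with
$$\{P:|s_P|\ge1.01\beta\}\subseteq\mathcal C\subseteq\{P:|s_P|\ge\beta\}.$$
As in [1], $u$ is an input. The last row below also takes $\mu$ as an input, and a lower bound may be used in its place.

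**Corollary 1 (Complexity in terms of $u$).** *Clifford circuits achieve the bounds in the last column, up to constants.*

| Task | Theorem 2 and Corollary 2 of [1] | This work |
|---|---|---|
| Support set | $8^n\ell/(\beta^2u^2)$ | $4^n\ell/(\beta^2u^2)$ |
| $A'(s_R)$ within $\zeta$ | $2^n\ell/\zeta^2$ | $2^nq_*\ell/\zeta^2$ |
| Ratios on $\mathcal C$, relative error $\epsilon$ | $2^n\lvert\mathcal C\rvert\ell/(\epsilon^2\beta^2u^2)$ | $2^n\min(\lvert\mathcal C\rvert,2^n)\ell/(\epsilon^2\beta^2u^2)$ |
| Whole state | $\tilde O(8^n/(\epsilon^4u^2))$, for $\epsilon\le\mu/2$ | $4^n\ell/(\epsilon^2\mu^2u^2)$ |

*For $u\le1/2$, $\mu\le1/(4\sqrt d)$ and $\delta\le2^{-n}$, the first and last rows are optimal up to a constant in the worst case over $A$.*

The $8^n$ lower bound of [10] concerns trace distance, so there is no conflict with it.

> **Example.** Take a computational basis state and $A=(0.9I+0.1X)^{\otimes n}$. Then $\mu^2=2^{-n}$, $u=0.9^n-2^{-n}$ and $\chi=1.64^n-1$. At $\epsilon=\mu/2$, the bound of [1] grows as about $39.5^n$, while (5) grows as about $4.88^n$.

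## 4 Discussion

The cost of simultaneous tomography is governed by the gauge-invariant quantity $\chi\mu^2$. In the worst case, self-calibration stops being free at accuracy about $d^{-1/2}$.

Twirling over the Clifford group [5,6] corresponds to the fixed weight $\xi(k)$. By (3), its signal is $t_PF$ with $F=(\mathrm{Tr}A-1)/(d-1)$, and Cauchy–Schwarz gives $F^2\le\chi/(d-1)$. The gap can be total: a permutation matrix with exactly one fixed point has $F=0$ and $\chi=d-1$. If $F^2$ is known to be comparable to $\chi/d$, however, twirling avoids the second term of (5).

Two gaps remain. At constant $\delta$, our bounds differ by factors polynomial in $n$. Also, we have not determined the minimax cost when both $\lambda>1/(256d)$ and $\epsilon>d^{-1/2}$.

## Appendix A. Identifiability: Proof of Theorem 1

**Part 1.** Let $S$ be an invertible linear map that permutes the nonzero vectors of $\mathbb F_2^n$ in one cycle, such as multiplication by a primitive element of $\mathbb F_d$. Let $V$ be a CNOT circuit with $V^\dagger Z^vV=Z^{Sv}$. The list consists of the $d$ strings $X^x$, the unitaries $G_1,\dots,G_d$, and $V$.

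Define vectors $\mathbf a(v)$ by $\mathbf a(v)_k=\frac1d\sum_jA_{kj}(-1)^{v\cdot j}$. They form a basis because $A$ is invertible, and
$$\tilde{\mathbf y}(U)=\sum_v\mathrm{Tr}(Z^vU\rho U^\dagger)\,\mathbf a(v).$$
Suppose $(\rho',A')$ gives the same data. Fourier inversion over the settings $X^x$ gives $t_{Z^v}\mathbf a(v)=t'_{Z^v}\mathbf a'(v)$, with $t_I=t_I'=1$. The left side is nonzero. Hence $\mathbf a'(v)=\alpha_v\mathbf a(v)$, where $\alpha_v=t_{Z^v}/t'_{Z^v}\ne0$ and $\alpha_0=1$.

By linear independence, every listed $U$ satisfies
$$\mathrm{Tr}(Z^vU\rho U^\dagger)=\alpha_v\mathrm{Tr}(Z^vU\rho'U^\dagger).$$
Taking $U=V$ gives $\alpha_{Sv}=\alpha_v$, so $\alpha_v$ equals a constant $\alpha$ for $v\ne0$. Taking $U=G_c$ gives $t_P=\alpha t'_P$ for all $P$. This is the gauge transformation.

**Part 2.** Pairs with $\rho\succ0$ and all $A_{kj}>0$ form an open set of dimension $d^2-1+d(d-1)$. The data are a polynomial map into a space of dimension at most $2d(d-1)$. Its rank is locally constant almost everywhere. There the fibres are manifolds of dimension at least $d-1\ge3$, whereas a gauge orbit is a curve.

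**Part 3.** For a POVM $\{M_j\}$, write $\sum_jA_{kj}M_j=q_kI+F_k$ with $F_k$ traceless. Let $\phi(U)$ denote conjugation by $U$ on traceless Hermitian matrices. For two pairs, the difference of the probabilities of outcome $k$ is $c+\langle T,\phi(U)\rangle$, where
$$c=q_k-q_k',\qquad T=F_k\otimes\bar\rho-F'_k\otimes\bar\rho'.$$

The set of $(c,T)$ with $\operatorname{rank}T\le2$ and $c^2+\|T\|^2=1$ is semialgebraic of dimension $4d^2-8$. For each of its points, $c+\langle T,\phi(U)\rangle$ is not identically zero, by Schur orthogonality. Its zero set therefore has codimension at least one in the connected group $U(d)$. For $m\ge4d^2-7$, the lists $(U_1,\dots,U_m)$ that annihilate some such point thus form a set of dimension at most $4d^2-8+m(d^2-1)<md^2$.

Outside this null set, equal data force $q_k=q'_k$ and $F_k\otimes\bar\rho=F'_k\otimes\bar\rho'$ for all $k$. Since $\bar\rho\ne0$ and some $F_k\neq0$, we get $\bar\rho'=\bar\rho/\alpha$ and $F_k'=\alpha F_k$. Linear independence of the POVM then determines $A'$.

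For necessity, take $A$ with only two nonzero rows. Each setting imposes one linear condition on $\bar\rho$, so $d^2-2$ settings leave some traceless $H\ne0$ unobserved. For small $H$ and small $\bar\rho$ not parallel to it, $\bar\rho$ and $\bar\rho+H$ give inequivalent pairs with equal data. ∎

## Appendix B. Proof of Theorem 2 and the upper bounds in Corollary 1

Put $\tau=\max_P|t_P|=\sqrt d\,\mu$, and let $B_k$ be the $k$th row of $B$. By Parseval's identity,
$$b_k:=\mathbb E_v\,a_k(\xi_v)^2=\frac{\|B_k\|^2}{d(d-1)}\le q_k^2,\qquad \kappa:=\sum_k\frac{b_k}{q_k}=\frac{\chi}{d-1}.$$
Thus $\kappa\ge\tau^2\kappa\ge\lambda$.

We use the standard median-of-means bound. For i.i.d. samples of variance at most $V$, it gives error $\zeta$ with probability $1-\delta'$ from $O((1+V/\zeta^2)\log(1/\delta'))$ samples. All union bounds below are over at most $d^4$ quantities.

**Lemma 1 (Coincidence statistic).** *Let the two lists in (4) be independent i.i.d. samples with laws $\nu(\omega)(1+\sigma t_ih(\omega))/2$, for $i=1,2$, on a label set $\Omega$. Suppose $|t_i|\le\tau$ and $0\le W\nu\le2$, and put $H=\sum_\omega W\nu^2h^2$. Then*
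$$\mathbb EY=t_1t_2H,\qquad \operatorname{Var}Y\le\frac{4|\Omega|}{m_1m_2}+2\tau^2H\Big(\frac1{m_1}+\frac1{m_2}\Big).$$

*Proof.* One summand has mean $t_1t_2H$ and second moment $\sum_\omega W^2\nu^2\le4|\Omega|$. Given its first sample, its conditional mean is $\sigma t_2W(\omega)\nu(\omega)h(\omega)$, which has second moment at most $2\tau^2H$. The same holds given its second sample. Summands that share no sample are independent, so expanding the variance gives the bound. ∎

**Step 0.** By Bernstein's inequality, with probability $1-\delta/4$ we have $|\hat q_k-q_k|\le(q_k+\theta)/2$ for all $k$. Condition on this event. Then
$$\frac{2}{3(q_k+\theta)}\le w_k\le\frac2{q_k+\theta},$$
so $w_kq_k\le2$. Also
$$\kappa-\sum_k\frac{b_k}{q_k+\theta}=\sum_k\frac{b_k\theta}{q_k(q_k+\theta)}\le d\theta\le\frac\kappa2 .$$
It follows that
$$\tilde\kappa:=\sum_kw_kb_k\ge\kappa/3,\qquad \gamma:=\tau^2\tilde\kappa\ge\lambda/3 .$$

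**Step 1.** Fix $P$. Given $\pi$, Lemma 1 applies with $\nu=q$, $h=a_k(\xi)/q_k$ and $H=\sum_kw_ka_k(\xi)^2$.

Given $(L_2,f)$, the pattern $\xi$ is a fixed balanced pattern composed with $L_1$. The affine group is 2-transitive, so $\mathbb E\,\xi(j)\xi(j')=-1/(d-1)$ for $j\neq j'$. Hence $\mathbb E\,a_k(\xi)^2=b_k$, and the block statistic has mean $t_P^2\tilde\kappa$.

Now fix $(L_1,L_2)$ with $(L_2^Tv_P)_1=1$. Then
$$d\,a_k(\xi)=\sum_{i'}(-1)^{f(i')}c_{i'},\qquad c_{i'}=\pm\big(B_{k,L_1^{-1}(0,i')}-B_{k,L_1^{-1}(1,i')}\big),$$
and $\sum_{i'}c_{i'}^2\le2\|B_k\|^2$.

The signs $(-1)^{f(i')}$ are 4-wise independent. Indeed, among four distinct points, a product of two affine functions can be chosen to equal one at any given point and zero at the other three. So $\mathbb E\,a_k(\xi)^4\le12b_k^2$, and Minkowski's inequality gives $\mathbb EH^2\le12\tilde\kappa^2$.

Since $p\ge1/2$, the block statistic has second moment at most
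$$2\big(12\gamma^2+4d/m^2+4\gamma/m\big)\le120\gamma^2 .$$
With probability $1-\delta/4$, the $C\ell$ blocks therefore estimate all $t_P^2\tilde\kappa$ within $\gamma/4$. The maximizer satisfies $t_R^2\ge\tau^2/2$. This step costs $O(d^{3/2}\ell/\lambda)$ shots, and $T_f$ needs $O(n^2)$ Toffoli gates.

For a Clifford-only version, let each block use a uniform linear $\pi$, with $m=\lceil1/\lambda\rceil$ and no multiplier. Then $\mathbb EH=\tilde\kappa$ and $H\le(d-1)\tilde\kappa$, so the second moment is $O(d\gamma^2)$. Hence $O(d\ell)$ blocks suffice. The cost $O(d^2\ell/\lambda)$ is within (5) when $\epsilon\le d^{-1/2}$.

**Step 2.** For a linear shot in the class of any $P$, equation (3) and Fourier inversion give
$$\mathbb E\Big[\tfrac{d-1}{\sqrt d}\,\sigma\xi(j)\,\mathbf 1[\text{outcome}=k]\Big]=s_PB_{kj}.\tag{6}$$
This variable has second moment at most $dq_k$. The variable of Step 2 therefore has mean $A'(s_R)_{kj}$ and second moment at most $4dq_*$. Since $dq_*\ge1$, median of means gives the claimed cost.

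**Step 3.** Apply Lemma 1 with $\nu(v,k)=q_k/(d-1)$ and $h=a_k(\xi_v)/q_k$. Here $|\Omega|\le d^2$ and $H=\tilde\kappa$. Each repetition has mean $t_Rt_P\tilde\kappa$ and variance at most $4d/M^2+4\gamma/M$.

For a large enough constant in $M$, this variance is at most $(\epsilon\gamma/32)^2$. With probability $1-\delta/4$, all the medians are then within $\epsilon\gamma/16$ of their targets. Since $t_R^2\tilde\kappa\ge\gamma/2$ and $|t_P/t_R|\le\sqrt2$,
$$\Big|\hat r_P-\frac{t_P}{t_R}\Big|\le\frac{(1+\sqrt2)\,\epsilon\gamma/16}{\gamma/2-\gamma/16}<\epsilon .$$
The cost is $O(d\ell M)$, which proves Theorem 2. ∎

If $A$ is known, one can average $\sigma a_k(\xi)/q_k$ over linear shots instead. This variable has mean $t_P\kappa$ and second moment $\kappa$, so $O(d\ell/(\lambda\epsilon^2))$ shots suffice.

**Upper bounds in Corollary 1.** The second row is Step 2. By (6), $O(d\ell/\zeta^2)$ shots per class give estimates $z^P_{kj}$ of all the products $s_PB_{kj}$ in that class within $\zeta$. We process them essentially as in [1].

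- *Support set.* Take $\zeta=0.005\beta u$, and keep $P$ when $\max_{k,j}|z^P_{kj}|\ge1.005\beta u$. This works because $\max_{k,j}|s_PB_{kj}|=|s_P|u$.
- *Ratios on $\mathcal C$.* Measure only the classes that meet $\mathcal C$, with $\zeta=\epsilon\beta u/8$. Choose $(k,j)$ maximizing $|z^R_{kj}|$, so that $|B_{kj}|\ge3u/4$. Every $z^P_{kj}$ with $P\in\mathcal C$ then has relative error at most $\epsilon/6$. Hence $z^P_{kj}/z^R_{kj}$ has relative error below $\epsilon$.
- *Whole state.* Take $\zeta=\epsilon\mu u/8$, and choose $(R,k,j)$ maximizing $|z^R_{kj}|$. Then $|s_R|\ge3\mu/4$, and $z^P_{kj}/z^R_{kj}$ has error at most $(1+4/3)\zeta/(\mu u-\zeta)<\epsilon$. ∎

## Appendix C. The lower bound for every detector

We average a Kullback–Leibler divergence over Pauli directions, in the spirit of [8,9]. Indeed, $1+\chi$ is the trace of the measurement information channel of [8].

Fix $R_0\in\mathcal P$ and $0<h\le\mu\le1/(4\sqrt d)$. Define
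$$\rho_0=\frac Id+\mu\hat R_0,\qquad \rho_P=\rho_0+h\hat P\quad(P\ne R_0).\tag{7}$$
All these states dominate $I/(2d)$, so outcome $k$ always has probability at least $q_k/2$.

For any $U$, let $p_0$ and $p_P$ be the outcome distributions. Bounding KL by the $\chi^2$-divergence and applying Bessel's inequality gives
$$\sum_P\mathrm{KL}(p_0\|p_P)\le2h^2\sum_k\frac1{q_k}\sum_P\mathrm{Tr}\big(\mathrm{diag}(B_k)\,U\hat PU^\dagger\big)^2\le2h^2d\chi .$$
By the chain rule, the divergences between the transcripts of an adaptive $N$-shot protocol sum to at most $2Nh^2d\chi$.

Suppose an event has probability at least $1-\delta$ under $\rho_0$ and at most $\delta$ under every $\rho_P$. Then each of the $d^2-2$ divergences is at least $\frac13\log(1/\delta)$, and so
$$N\ge\frac{d\log(1/\delta)}{12h^2\chi}.\tag{8}$$
For Theorem 3(1), take $h=3\epsilon\mu$ and the event
$$\mathcal E=\{R=R_0\text{ and }|\hat r_P|\le\epsilon\text{ for all }P\ne R_0\}.$$

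For optimality in Corollary 1, let $A$ have two nonzero rows. The first is $\frac12+u$ in one column and $\frac12-\frac u{d-1}$ elsewhere, and the second is its complement. Then $\|A\|_{\rm uni}=u$ and $\chi=4u^2/(d-1)$. The whole-state bound follows from Theorem 3(1). The support bound follows from (8) with $h=2\beta$ and the event $\mathcal C=\{R_0\}$. ∎

## Appendix D. The cost of an unknown detector: Proof of Theorem 3(2)

We show that, for a random detector, the likelihood ratio between $\rho_P$ and $\rho_0$ is rarely much below one. The symbols introduced here are local to this appendix. We use three standard inequalities.

- **Brascamp–Lieb [15].** A probability density $e^{-V}$ on a convex body with $\nabla^2V\succeq I$ satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.
- **Matrix Azuma [16, Theorem 7.1, with Hermitian dilation].** A sum $\Psi$ of $m$ martingale differences of size $d_1\times d_2$ and operator norm at most $b$ satisfies $\Pr(\|\Psi\|\ge r)\le(d_1+d_2)e^{-r^2/(8mb^2)}$.
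- **Burkholder [17].** A martingale $M_t$ started at zero satisfies $\mathbb E\max_t|M_t|^4\le C\,\mathbb E\big(\sum_t|M_t-M_{t-1}|^2\big)^2$. This also holds for values in a Euclidean space, with $C$ independent of the dimension.

### D.1 The hard instance

Set $\mu=1/(4\sqrt d)$ and use the states (7) with $h=3\epsilon\mu$.

For bounded $n$, the claim follows from Theorem 3(1), applied to a mixture of the identity and the uniform channel with $\chi=\lambda/\mu^2$. So assume $n$ is large.

Put $a=2\sqrt\lambda$, $\eta=a/\mu\le1/2$ and $K=d/2$. Label the outcomes by $(k,y)\in[K]\times\{\pm1\}$. Draw $g_1,\dots,g_K\in[-1,1]^d$ with i.i.d. entries, each a standard normal conditioned on $[-1,1]$. With $\bar g_k$ the average entry of $g_k$, define the stochastic matrix
$$A_{(k,y),j}=\frac{1+y\eta(g_{kj}-\bar g_k)}d .$$
Its $\chi$ is $\eta^2$ times the average of $(g_{kj}-\bar g_k)^2$. The entries have variance $0.29\ldots$, so $\chi\ge\eta^2/4$ with probability at least $0.99$ for large $n$. On this event (2) holds for all the states (7).

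Let $\mathbb P_0$ be the law with state $\rho_0$, random $g$, and an independent uniform $P\ne R_0$. Let $\mathbb P_1$ be the same law with state $\rho_P$. A successful protocol has
$$\mathbb P_0(\mathcal E)\ge0.74,\qquad \mathbb P_1(\mathcal E)\le0.26 .\tag{9}$$
We show that this is impossible with $N=\lfloor c_0d^{3/2}/(\sqrt n\lambda\epsilon)\rfloor$ shots, for a small constant $c_0$. Shorter protocols can be padded. The constants $C$ below do not depend on $c_0$. For large $n$,
$$N\ge nd^2,\qquad \Xi:=\frac{\epsilon^2a^4N^2}{d^3}\le\frac{16c_0^2}n\le1 .$$

Let $U_t$ be the $t$th unitary. The map $\Phi_tz=U_t^\dagger\mathrm{diag}(z)U_t$ is an isometry from $\mathbb R^d$ into the Hermitian matrices with the Hilbert–Schmidt norm. Put
$$x_t=a\,\Phi_t^*\hat R_0,\qquad e_t=3\epsilon a\,\Phi_t^*\hat P .$$
Under both laws, the indices $k_t$ are i.i.d. uniform, and each is independent of $g$, $P$ and the past. Given $k_t=k$, the sign $y_t$ has mean $\langle x_t,g_k\rangle$ under $\mathbb P_0$ and mean $\langle x_t+e_t,g_k\rangle$ under $\mathbb P_1$. Both $x_t$ and $e_t$ have norm at most $a$, so their inner products with points of the cube are at most $a\sqrt d\le1/8$ in magnitude.

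From now on we work under $\mathbb P_0$. There $P$ is independent of everything else, so averaging over $P$ alone gives, for $H$ not depending on $P$,
$$\mathbb E_P\mathrm{Tr}(\hat PH)^2\le\frac{2\|H\|_2^2}{d^2},\qquad \mathbb E_P\|e_t\|^2\le\frac{18\epsilon^2a^2}d .\tag{10}$$

Let $\mathcal F_t$ be generated by $P$, the protocol's random seed, the first $t$ outcomes, and $k_{t+1}$. Let $\mathcal F_t^g$ also contain $g$. Define
$$c_t(z)=\frac{y_t}{1+y_t\langle x_t,z\rangle},\qquad Z_{k,t}=\mathbf 1[k_t=k]\,c_t(g_k)\langle e_t,g_k\rangle .$$
The $Z_{k,t}$ are $\mathcal F^g$-martingale differences bounded by $1/7$. The density of $\mathbb P_1$ with respect to $\mathbb P_0$ on $\mathcal F_N^g$ is $\prod_{k,t}(1+Z_{k,t})$.

### D.2 The posterior

Given $\mathcal F_t$, the vectors $g_k$ are independent, with densities on the cube proportional to
$$e^{-\|z\|^2/2}\prod_{s\le t:\,k_s=k}\big(1+y_s\langle x_s,z\rangle\big).$$
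The product is log-concave, so Brascamp–Lieb applies. Write $m_{k,t}$ for the posterior mean. Under this posterior,
$$\|\operatorname{Cov}(f(g_k),g_k)\|\le\operatorname{Lip}(f),\qquad \mathbb E\langle e,g_k-m_{k,t}\rangle^4\le5\|e\|^4 .\tag{11}$$
The first bound follows by Cauchy–Schwarz. The second follows by applying the variance inequality to $\langle e,g_k-m_{k,t}\rangle$ and to its square.

The martingale $m_{k,t}$ starts at zero and moves only when $k_t=k$. Its increment is then
$$\frac{y_t\operatorname{Cov}(\langle x_t,g_k\rangle,g_k\mid\mathcal F_{t-1})}{1+y_t\langle x_t,m_{k,t-1}\rangle},$$
which has norm at most $2a$. It remains a martingale after conditioning on the entire sequence $\mathbf k=(k_t)$. With $N_k=\#\{t:k_t=k\}$, we obtain
$$\mathbb E\|m_{k,t}\|^2\le\frac{8a^2N}d,\qquad \mathbb E\big[\|m_{k,N}\|^4\mid\mathbf k\big]\le Ca^4N_k^2 .\tag{12}$$

### D.3 A stopping time

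Define the $\mathcal F_{t-1}$-measurable quantities
$$D_t=\sum_{s\le t}\langle e_s,m_{k_s,s-1}\rangle^2,\qquad T_{k,t}=\sum_{s\le t:\,k_s=k}\|e_s\|^2 .$$
The index $k_s$ is independent of the earlier posterior means, so (10) and (12) give $\mathbb ED_N\le144\,\Xi$.

Put $\bar T=K^{-1}\sum_{s\le N}\|e_s\|^2$ and $b=9\epsilon^2a^2\ge\|e_s\|^2$. By (10), $\mathbb E\bar T\le36\epsilon^2a^2N/d^2$. The vector $e_s$ is determined before $k_s$ is drawn, and $e^z\le1+2z$ on $[0,1]$. Hence
$$\mathbb E\exp\big((T_{k,N}-2\bar T)/b\big)\le1 .$$
With probability $0.99$, therefore, $\max_kT_{k,N}\le2\bar T+b\log(100K)$.

Since $N\ge nd^2$, Markov's inequality now gives a universal $C_1$ for which the bounds
$$D_t\le C_1\Xi,\qquad \max_kT_{k,t}\le T_*:=C_1\epsilon^2a^2N/d^2$$
hold at $t=N$ with probability at least $0.97$. Let $S$ be the last time $t\le N$ at which they hold. Then $\{S\ge t\}\in\mathcal F_{t-1}$, so $S$ is a stopping time.

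**Lemma 2 (Quadratic variation).** *The sums $Q_k=\sum_{t\le S}Z_{k,t}^2$ satisfy $\sum_k\mathbb EQ_k^2\le C\,\Xi$.*

*Proof.* We have $Q_k\le3Q_k'+3Q_k''$, where
$$Q'_k=\sum\langle e_t,m_{k,t-1}\rangle^2,\qquad Q''_k=\sum\langle e_t,g_k-m_{k,t-1}\rangle^2,$$
and the sums run over $t\le S$ with $k_t=k$ and $e_t\ne0$.

First, $\sum_k(Q_k')^2\le D_S^2\le C_1^2\Xi^2$. Second, Cauchy–Schwarz gives
$$(Q_k'')^2\le T_*\sum\frac{\langle e_t,g_k-m_{k,t-1}\rangle^4}{\|e_t\|^2}.$$
Conditioning each term on $\mathcal F_{t-1}$ and using (11) bounds the expectation by $5T_*^2$. Finally, $KT_*^2\le C_1^2\epsilon^2\Xi$. ∎

### D.4 The linear term

The next lemma is where ignorance of the detector enters. Its proof replaces $g_k$, whose norm is of order $\sqrt d$, by the posterior mean controlled in (12).

**Lemma 3 (Linear term).** *The martingales $W_{k,t}=\sum_{s\le t}Z_{k,s}$ satisfy*
$$\sum_k\mathbb E\big(\mathbb E[W_{k,S}\mid\mathcal F_S]\big)^2\le Cn\,\Xi .$$

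*Proof.* By optional stopping, $\mathbb E[W_{k,S}\mid\mathcal F_S]=\mathbb E[W_{k,N}\mid\mathcal F_S]$. By Jensen's inequality, it suffices to prove the bound with $N$ in place of $S$.

Put $\Psi_k=\sum_{t:k_t=k}c_t(g_k)\Phi_t$, so that $W_{k,N}=3\epsilon a\,\mathrm{Tr}(\hat P\,\Psi_kg_k)$. The matrix $H_k=\mathbb E[\Psi_kg_k\mid\mathcal F_N]$ does not depend on $P$, and
$$H_k=\mathbb E[\Psi_km_{k,N}\mid\mathcal F_N]+\sum_{t:k_t=k}\Phi_t\operatorname{Cov}(c_t(g_k),g_k\mid\mathcal F_N).$$
Each $c_t$ is $2a$-Lipschitz on the cube. By (11), the second term has norm at most $2aN_k$.

Given $\mathbf k$ and $g$, the operator $\Psi_k$ is a sum of $N_k$ martingale differences of size $d^2\times d$ and norm at most $2$. Matrix Azuma gives $\mathbb E[\|\Psi_k\|^4\mid\mathbf k]\le Cn^2N_k^2$. Jensen's inequality, Cauchy–Schwarz and (12) then yield
$$\mathbb E\|H_k\|_2^2\le Cna^2\,\mathbb EN_k^2\le Cna^2N^2/d^2 .$$
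By (10), the sum in the lemma is at most
$$K\cdot\frac{18\epsilon^2a^2}{d^2}\cdot\frac{Cna^2N^2}{d^2}\le Cn\,\Xi .\qquad∎$$

### D.5 The likelihood ratio

Let $\Lambda_{k,t}=\prod_{s\le\min(t,S)}(1+Z_{k,s})$, a positive $\mathcal F^g$-martingale. Let $\tilde\Lambda_{k,t}$ be this process stopped when it first exceeds $2$, and put $\Lambda_k^*=\max_t|\tilde\Lambda_{k,t}-1|$.

The quadratic variation of $\tilde\Lambda_k$ is at most $4Q_k$, so Burkholder's inequality gives $\mathbb E(\Lambda_k^*)^4\le C\,\mathbb EQ_k^2$. The two processes differ only if $\Lambda_k^*>1$, and the value at stopping is at most $16/7$. By positivity and the martingale property,
$$\mathbb E|\Lambda_{k,N}-\tilde\Lambda_{k,N}|\le\tfrac{32}7\Pr(\Lambda_k^*>1)\le C\,\mathbb EQ_k^2 .\tag{13}$$

Moreover, $\tilde\Lambda_{k,N}-1-W_{k,S}=\sum_{t\le S}h_tZ_{k,t}$. The predictable coefficient $h_t$ equals $\Lambda_{k,t-1}-1$ until stopping and $-1$ afterwards. In both cases $|h_t|\le\Lambda_k^*$, so
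$$\mathbb E\big(\tilde\Lambda_{k,N}-1-W_{k,S}\big)^2\le\mathbb E\big[(\Lambda_k^*)^2Q_k\big]\le C\,\mathbb EQ_k^2 .\tag{14}$$

Write $L_k=\mathbb E[\Lambda_{k,N}\mid\mathcal F_S]=1+V_k+V_k'$, where $V_k=\mathbb E[\tilde\Lambda_{k,N}\mid\mathcal F_S]-1$. Lemmas 2 and 3, together with (13) and (14), give
$$\sum_k\mathbb EV_k^2\le Cn\,\Xi,\qquad \sum_k\mathbb E|V_k'|\le C\,\Xi .$$

The variable $V_k$ is the value at time $S$ of the $\mathcal F$-martingale $\mathbb E[\tilde\Lambda_{k,t}\mid\mathcal F_t]-1$. This martingale moves only when $k_t=k$. At other times, neither the posterior of $g_k$ nor $\tilde\Lambda_{k,t}$ as a function of $g_k$ changes. Martingales with different $k$ never move together, so they are orthogonal, and
$$\mathbb E\Big(\sum_kV_k\Big)^2=\sum_k\mathbb EV_k^2 .$$

Choose $c_0$ small. With probability at least $0.96$, we then have $S=N$, and each of $|\sum_kV_k|$, $\sum_kV_k^2$ and $\sum_k|V'_k|$ is at most $0.01$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, on this event $\prod_kL_k\ge0.95$.

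On $\{S=N\}$, the posterior independence of the $g_k$ shows that $\prod_kL_k$ is the density of $\mathbb P_1$ with respect to $\mathbb P_0$ on $\mathcal F_N$. Therefore
$$\mathbb P_1(\mathcal E)\ge0.95\,(0.74-0.04)>0.26,$$
which contradicts (9). ∎
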